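# Minimax Optimal Anytime Model Selection in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner with $M$ candidate feature maps of dimension $d$ has to find the right one while collecting reward. Kassraie et al. (2023) gave an anytime regret bound that is logarithmic in $M$ but grows with the horizon as $n^{3/4}$. Sparse bandit methods reach $n^{2/3}$, which is optimal for general sparse parameters. We show that model selection admits a $\sqrt n$ rate. The reason is that a single quantity, the norm of the reward parameter, controls both the cost of exploration and the speed at which it separates the models. Our algorithm is anytime, treats its base agents as black boxes, and has expected regret

$$
O\Big(d\sqrt n+\sqrt{n\big(\log M+\sqrt{d\log M}\big)/C_{\rm pair}}\Big),
$$

where $C_{\rm pair}$ is at least the exploration constant $C_{\min}$ of earlier work. For large model classes, we prove a lower bound that matches this rate up to a constant factor in all four parameters.

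## 1 Introduction

A linear bandit algorithm is only as good as its feature map, and there are often many plausible maps to choose from. Suppose that one of $M$ given maps describes the reward. How much regret must a learner pay for not knowing which one?

A standard approach assigns a base agent to each map and lets a meta algorithm divide the rounds among them. Black-box meta algorithms pay a polynomial price in $M$, and Agarwal et al. (2017) asked whether a logarithmic price is possible. Kassraie et al. (2023) obtained one for linear rewards, provided that some distribution over the actions has a well-conditioned feature covariance. Their algorithm, ALExp, has regret $O(\max\{\sqrt{n\log^3M},\,n^{3/4}\sqrt{\log M}\})$ at all times. They left open whether the second term can be removed, and suggested that further assumptions on the agents might allow this.

We remove the second term and reduce the first to $\sqrt{n\log M}$, with no assumption on the misspecified agents. Our algorithm, FTM, has the regret of the correct agent, with leading constant one, plus an overhead for model selection (Theorem 1). The overhead is logarithmic in $n$ on each fixed instance and of order $\sqrt n$ in the worst case. We also show that the resulting dependence on the horizon, the dimension, the number of models and the conditioning is optimal (Theorem 3).

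**Table 1:** Regret for $M$ linear models on a general domain. Dependence on $d$ and on eigenvalues, and factors of $\log n$, are omitted.

| | Technique | Rate in $n$ | Rate in $M$ |
|---|---|---|---|
| Agarwal et al. (2017) | mirror descent | $\sqrt n$ | polynomial |
| Abbasi-Yadkori et al. (2012) | sparse confidence sets | $\sqrt n$ | polynomial |
| Kassraie et al. (2023) | Lasso and exponential weights | $n^{3/4}$ | polylogarithmic |
| Hao et al. (2020), Jang et al. (2022) | explore then commit | $n^{2/3}$ | polylogarithmic |
| Schwartz et al. (2025), data-poor regime | information-directed sampling | $n^{2/3}$ | polylogarithmic |
| FTM (this work) | least-squares margin | $\sqrt n$ | $\sqrt{\log M}$ |

## 2 Related Work

Black-box model selection combines bandit algorithms using only their observed rewards (Agarwal et al., 2017; Pacchiano et al., 2020), and its regret is polynomial in $M$. For $K$ actions, Moradipari et al. (2022) obtain a logarithmic dependence on $M$ at the price of a factor $\sqrt K$. Another line of work compares squared residuals to detect misspecified models (Foster et al., 2019; Ghosh et al., 2021; Tirinzoni et al., 2023). We use the same kind of statistic, without assuming nested models or a fixed misspecification gap.

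After concatenating the feature maps, our problem becomes a $d$-sparse linear bandit in dimension $Md$. Abbasi-Yadkori et al. (2012) then give regret $\tilde O(d\sqrt{Mn})$. With a well-conditioned exploratory distribution, Hao et al. (2020) and Jang et al. (2022) give $n^{2/3}$ bounds that are logarithmic in the dimension. Schwartz et al. (2025) attain both rates with one horizon-free algorithm, under a sparsity condition on the optimal actions. Hao et al. (2020) prove that $n^{2/3}$ is unavoidable for general sparse parameters, and recover $\sqrt n$ when a lower bound on the nonzero coefficients is known. To our knowledge, $n^{2/3}$ is the best previous rate that is logarithmic in $M$ on general domains without such a signal condition.

FTM can be seen as a sequential version of the restricted phase elimination of Hao et al. (2020), or of the Explore-then-Select baseline of Kassraie et al. (2023). Adapting the length of exploration to the size of the signal appears in Carpentier and Munos (2012) for the ball and in Lattimore et al. (2015) for the hypercube. Our schedule is related to the thresholds of MOSS (Audibert and Bubeck, 2009) and of sequential explore-then-commit (Garivier et al., 2016).

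Our lower bound separates informative actions from rewarding ones, as in Hao et al. (2020). It uses the second moment method from signal detection (see Baraud, 2002), with features built from the signed hashes of Charikar et al. (2002).

## 3 Problem Setting

The learner knows a compact domain $\mathcal X$ and $M\ge2$ continuous maps $\phi_j:\mathcal X\to\mathbb R^d$ with $\|\phi_j(x)\|\le1$. In round $t$ it plays $x_t\in\mathcal X$ and observes $y_t=r(x_t)+\varepsilon_t$, where

$$
r(x)=\theta^\top\phi_{j^\star}(x),\qquad \|\theta\|\le B,
$$

and $j^\star$ and $\theta$ are unknown. The noise is i.i.d., centered and $\sigma$-sub-Gaussian, with $\sigma>0$ known. The regret is $R(n)=\sum_{t\le n}(\max_xr(x)-r(x_t))$, and the horizon $n$ is unknown. We assume $\theta\ne0$, since otherwise the regret vanishes. The letter $C$ denotes absolute constants that may change between lines.

Let $\phi=(\phi_1,\dots,\phi_M)$ and $\phi_{jk}=(\phi_j,\phi_k)$ denote concatenations. For distributions $\pi$ on $\mathcal X$, define

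$$
C_{\min}=\max_\pi\lambda_{\min}\big(\mathbb E_\pi\phi\phi^\top\big),\qquad
C_{\rm pair}(\pi)=\min_{j\ne k}\lambda_{\min}\big(\mathbb E_\pi\phi_{jk}\phi_{jk}^\top\big),
$$

and $C_{\rm pair}=\max_\pi C_{\rm pair}(\pi)$. Passing to principal submatrices and taking traces gives

$$
C_{\min}\le C_{\rm pair}\le 1/d.
$$

This setting contains that of Kassraie et al. (2023), whose bound needs $C_{\min}>0$ and $\|\phi(x)\|\le1$. Their normalization forces $C_{\min}\le1/(Md)$. Normalizing each map separately allows $C_{\min}$ to be of order $1/d$ however large $M$ is.

Our bounds involve the function $g(u)=u+\sqrt{du}$, through

$$
\Gamma=g(\log M),\qquad \Gamma_\delta=g\big(\log(12M/\delta)\big).
$$

Note that $g(wu)\le w\,g(u)$ for $w\ge1$.

## 4 Method

To see why a $\sqrt n$ rate is plausible, suppose first that $\|\theta\|$ is known, and let $\kappa=C_{\rm pair}(\pi)$. Every function in a wrong model is at squared $L^2(\pi)$ distance at least $\kappa\|\theta\|^2$ from $r$. About $\sigma^2\Gamma/(\kappa\|\theta\|^2)$ samples from $\pi$ should therefore identify $j^\star$. Each sample costs at most $2\|\theta\|$, so up to time $n$ identification costs about

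$$
\|\theta\|\min\Big\{n,\frac{\sigma^2\Gamma}{\kappa\|\theta\|^2}\Big\}\le\sigma\sqrt{\frac{n\Gamma}{\kappa}}.
$$

A weak signal takes long to identify, but little is lost in the meantime.

Follow The Margin (FTM) achieves this trade-off without knowing $\|\theta\|$, $\kappa$ or $n$. It fits every model to a batch of exploratory samples and measures the margin between the two best fits. It then follows the leading model for a time that is exponential in this margin. A small margin soon leads to a larger batch, while a large margin postpones further exploration. No model is ever discarded.

> **Algorithm 1: FTM**
>
> Inputs: a distribution $\pi$, a scale $\beta>0$, and one base agent per model.
>
> For stages $i=0,1,2,\dots$:
>
> 1. Play $2^i$ independent actions from $\pi$. Let $y$ be the rewards and $\Phi_j\in\mathbb R^{2^i\times d}$ the feature matrices of this batch.
> 2. Compute $\ell_j=\min_v\|y-\Phi_jv\|^2$ for each $j$, and choose a leader $j_i\in\arg\min_j\ell_j$.
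> 3. If every $\Phi_j$ has rank $d$, set $G_i=\min_{j\ne j_i}\ell_j-\ell_{j_i}$. Otherwise set $G_i=0$.
> 4. Let agent $j_i$ play the next $\lceil2^i\exp(G_i/\beta)\rceil$ rounds.

Each agent sees only its own rounds and resumes where it last stopped. The first $n$ rounds contain at most $1+\log_2n$ stages, each requiring $M$ least-squares fits in dimension $d$.

## 5 Main Results

**Base Agents.** The agents may be arbitrary. Since the noise is i.i.d., we may generate one noise sequence for exploration and one for each agent, without changing the law of the interaction. Let $R^\star(n)$ be the regret of the oracle agent $j^\star$ when it runs alone for $n$ rounds on its own sequence.

**Exploratory Policy.** Any $\pi$ with $C_{\rm pair}(\pi)>0$ may be used. In particular, the distribution used by ALExp satisfies $C_{\rm pair}(\pi)\ge C_{\min}$.

**Theorem 1 (Cumulative Regret of FTM).** *Let $\delta\in(0,1]$ and $\kappa=C_{\rm pair}(\pi)>0$. Run FTM with $\beta=C_0\sigma^2\Gamma_\delta$, where $C_0$ is the absolute constant of Lemma 5. Define*

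$$
\mathcal E(n)=C\,\frac{\sigma^2\Gamma_\delta}{\kappa\|\theta\|}\log\Big(1+\frac{n\kappa\|\theta\|^2}{\sigma^2\Gamma_\delta}\Big)+CB\min\Big\{n,\frac{\log(Md/\delta)}{\kappa}\Big\}.
$$

*With probability at least $1-\delta$, for all $n\ge1$,*

$$
R(n)\le R^\star(n)+\mathcal E(n).
$$

*Moreover, for every $n$ we have $\mathbb ER(n)\le\mathbb ER^\star(n)+\mathcal E(n)$ and $\mathcal E(n)\le C(\sigma+B)\sqrt{n\Gamma_\delta/\kappa}$.*

Standard agents turn this into explicit bounds.

**Corollary 2.** *Let $\kappa=C_{\rm pair}(\pi)>0$.*

*(a) If the oracle agent is the UCB algorithm of Abbasi-Yadkori et al. (2011), then with probability at least $1-2\delta$, for all $n\ge1$,*

$$
R(n)\le C(\sigma+B)\Big(\sqrt{nd\log(2n)\big(d\log(2n)+\log(1/\delta)\big)}+\sqrt{n\Gamma_\delta/\kappa}\Big).
$$

*(b) If the oracle agent is the elimination algorithm of Lemma 6 and FTM is run with $\delta=1$, then for all $n\ge1$,*

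$$
\mathbb ER(n)\le C(\sigma+B)\sqrt{n\,(d^2+\Gamma/\kappa)}.
$$

For comparison, treat $\sigma$ and $B$ as constants and omit $\log\log d$ terms. Theorem 1 of Kassraie et al. (2023) then reads

$$
R(n)=O\Big(n^{3/4}\sqrt{\Gamma_\delta}+\frac{\sqrt{n\Gamma_\delta}\,\log M}{C_{\min}}+n^{5/8}\sqrt{\frac{d\log n+\log(1/\delta)}{C_{\min}}}\Big).
$$

Part (a) removes the first term and divides the second by $\log M/\sqrt{C_{\min}}$. Since $d\le1/C_{\min}$, it also replaces $n^{5/8}$ in the third term by $\sqrt{n\log(2n)}$. The next theorem shows that part (b) is optimal.

**Theorem 3 (Minimax Lower Bound).** *For every $\alpha\in(0,1)$ there are $M_\alpha$ and $c_\alpha>0$ such that the following holds whenever $M\ge M_\alpha$ and*

$$
\sqrt d\,M^{-(1-\alpha)}\le\kappa\le\frac1{8d}. \tag{1}
$$

*(a) There is a model class on a finite domain, with $C_{\rm pair}\ge\kappa$, that has the following property. For all $n,\sigma,B$ and every algorithm, under $\mathcal N(0,\sigma^2)$ noise, some pair $(j^\star,\theta)$ with $\|\theta\|\le B$ gives*

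$$
\mathbb ER(n)\ge c_\alpha\min\Big\{Bn,\ \sigma\sqrt{n\,(d^2+\Gamma/\kappa)}\Big\}. \tag{2}
$$

*(b) There is also a class with $C_{\min}\ge\kappa$ on which (2) holds for all $n\le M^{1-\alpha}$. On this class, (2) holds for every $n$ if $\Gamma$ is replaced by $\log M$.*

We always have $R(n)\le2Bn$. Hence, for $B\le\sigma$ and in the range (1), the minimax regret over classes with $C_{\rm pair}\ge\kappa$ is

$$
\Theta\Bigg(\min\bigg\{Bn,\ \sigma d\sqrt n+\sigma\sqrt{\frac{n\,(\log M+\sqrt{d\log M})}{\kappa}}\bigg\}\Bigg)
$$

at every horizon, with constants depending only on $\alpha$.

### 5.1 Proof Sketch

Let $N(n)$ count the rounds up to time $n$ that are not played by the oracle agent. Each costs at most $2\|\theta\|$. The other rounds form an initial segment of the oracle's own run, and $R^\star$ is nondecreasing. Therefore

$$
R(n)\le R^\star(n)+2\|\theta\|N(n). \tag{3}
$$

**Model Selection Regret.** Theorem 1 follows from a bound on $N(n)$.

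**Lemma 4 (Rounds Withheld from the Oracle).** *In the setting of Theorem 1, let*

$$
L=\log\frac{12M}\delta,\qquad a=\frac{8\beta}{\kappa\|\theta\|^2},\qquad b=\frac{16(L+\log d)}{\kappa}.
$$

*With probability at least $1-\delta$, we have $N(n)\le Ca\log(1+n/a)+Cb$ for all $n$. The same bound holds for $\mathbb EN(n)$.*

Once the batch size exceeds $\max\{a,b\}$, the leader is correct and its margin grows linearly with the batch size. Exploration then occupies only logarithmically many rounds. Before that point the leader may be wrong, but a wrong leader has a small margin. We allocate the failure probability according to the distance from this critical stage. The allocation is used only in the analysis, and it gives uniformity in time without a $\log\log n$ factor.

**Comparing Fits.** Each model absorbs noise of order $\sigma^2d$ into its fit. The mean of this contribution is the same for all models, so it cancels in the margin. Only fluctuations of order $\sigma^2\Gamma_\delta$ remain (Lemma 5).

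**Lower Bound.** The hard instance has probe actions, each of which measures one signed coordinate of $\theta$. The coordinate and the sign depend on the model. We compare each model with a reference environment in which the probe means have independent signs. For random features, the likelihood ratio has a small second moment. A covering argument then fixes features for which a truncated version of this estimate holds over all typical histories at once. This step allows the learner to be adaptive and to know the features.

### 5.2 Discussion

**The $n^{2/3}$ Barrier.** The hard instance of Hao et al. (2020) has one large coefficient, shared by all competing hypotheses, which makes informative actions expensive. The hypotheses differ only in small coefficients. When $C_{\rm pair}>0$, two models cannot share such a component, so their lower bound does not apply. A reduction to sparse regression loses this structure.

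**Rate Optimality.** In terms of $C_{\rm pair}$, our bounds match at all horizons. In terms of $C_{\min}$, they match for $n\le M^{1-\alpha}$. They also match for all $n$ if $d=O(\log M)$ or if $\kappa$ is of order $1/d$, since then $d^2+\Gamma/\kappa=O(d^2+\log M/\kappa)$. In the remaining cases we do not know whether the term $\sqrt{d\log M}$ is necessary. Some lower limit on $\kappa$ as in (1) is needed, because regret $\tilde O(d\sqrt{Mn})$ is attainable for every class.

**Scope.** Like $C_{\min}>0$, the condition $C_{\rm pair}>0$ excludes models that share a feature. ALExp also admits a greedy oracle agent, because it shares data among the agents. FTM inherits the guarantee that the oracle agent has on its own.

## 6 Conclusion

Model selection among well-conditioned linear models costs an additive $O(\sqrt{n\log M})$ regret at all times, and this order is optimal. This answers the question on the horizon dependence raised by Kassraie et al. (2023). For large model classes, our bounds also determine the dependence on the dimension and the pairwise conditioning. Classes in which only some pairs of models overlap are a natural next case.

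## A Results on Exploration

We first analyze a single batch. The standard facts (F1)–(F4) are stated in Appendix D.

**Lemma 5 (Residual Gaps).** *There is an absolute constant $C_0\ge1$ such that the following holds for every stage $i$ and every $u>0$, with $m=2^i$ and $\kappa=C_{\rm pair}(\pi)>0$.*

*(a) $\mathbb P\big(j_i\ne j^\star,\ G_i>C_0\sigma^2g(u)\big)\le3Me^{-u}$.*

*(b) With probability at least $1-3Me^{-u}-2Mde^{-m\kappa/16}$, all $\Phi_j$ have rank $d$ and*

$$
\ell_j-\ell_{j^\star}\ge m\kappa\|\theta\|^2/4-C_0\sigma^2g(u)\qquad\text{for all }j\ne j^\star.
$$

*Proof.* Condition on the actions of the batch, and suppose that all $\Phi_j$ have rank $d$. Write $y=f+\varepsilon$ with $f=\Phi_{j^\star}\theta$. Let $\Pi_j$ be the orthogonal projection onto the column space of $\Phi_j$, and let $D_j=\|(I-\Pi_j)f\|^2$. Since $\ell_j=\|(I-\Pi_j)y\|^2$ and $\Pi_{j^\star}f=f$,

$$
\ell_j-\ell_{j^\star}=D_j+2\langle(I-\Pi_j)f,\varepsilon\rangle+\varepsilon^\top(\Pi_{j^\star}-\Pi_j)\varepsilon.
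$$

With probability at least $1-e^{-u}$, the linear term is at least

$$
-2\sigma\sqrt{2uD_j}\ge-D_j/2-4\sigma^2u.
$$

The matrix $\Pi_{j^\star}-\Pi_j$ has trace zero, operator norm at most $1$, and squared Frobenius norm at most $2d$. The noise coordinates are independent with a common variance, so the quadratic term has mean zero. By (F1), it is at least $-C\sigma^2g(u)$ with probability at least $1-2e^{-u}$. A union bound shows that, with conditional probability at least $1-3Me^{-u}$,

$$
\ell_j-\ell_{j^\star}\ge D_j/2-C_0\sigma^2g(u)\qquad\text{for all }j. \tag{4}
$$

For (a), a rank-deficient batch has $G_i=0$. Otherwise, if $j_i\ne j^\star$ and (4) holds, then $G_i\le\ell_{j^\star}-\ell_{j_i}\le C_0\sigma^2g(u)$.

For (b), apply (F2) to the outer products of the vectors $\phi_{j^\star j}(x_t)$, whose squared norms are at most $2$. With probability at least $1-2Mde^{-m\kappa/16}$, the Gram matrix of $[\Phi_{j^\star},\Phi_j]$ is at least $(m\kappa/2)I$ for every $j\ne j^\star$. On this event all ranks equal $d$, and

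$$
D_j=\min_v\|\Phi_{j^\star}\theta-\Phi_jv\|^2\ge m\kappa\|\theta\|^2/2.
$$

Combining this with (4) proves (b). ∎

## B Proof of Regret Bound

### B.1 Proof of Model Selection Regret

*Proof of Lemma 4.* Note that $L\ge3$ and $b\ge1$. Let $i_0$ be the first stage with $2^{i_0}\ge\max\{a,b\}$, and put $m_0=2^{i_0}\le2(a+b)$.

**Step 1: Tail bounds.** For any stage $i$ and any $w\ge1$, Lemma 5(a) with $u=wL$ gives

$$
\mathbb P(j_i\ne j^\star,\ G_i>w\beta)\le3Me^{-wL}\le\tfrac\delta4e^{-3(w-1)}. \tag{5}
$$

Call a stage $i=i_0+k$, with $k\ge0$, *good* if $j_i=j^\star$ and $G_i\ge\beta2^i/a$. Apply Lemma 5(b) with $u=2^kL$. The definitions of $a$, $b$ and $i_0$ give

$$
\frac{2^i\kappa\|\theta\|^2}4=\frac{2\beta2^i}a,\qquad C_0\sigma^2g(u)\le2^k\beta\le\frac{\beta2^i}a,\qquad de^{-2^i\kappa/16}\le e^{-2^kL}.
$$

Using $2^k-1\ge k$, we conclude that

$$
\mathbb P(\text{stage }i_0+k\text{ is not good})\le5Me^{-2^kL}\le\tfrac{5\delta}{12}e^{-3k}. \tag{6}
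$$

**Step 2: Exploratory rounds.** Stages $0,\dots,i_0$ contain fewer than $2m_0$ exploratory rounds. Suppose that stage $i\ge i_0$ is good and that stage $i+1$ starts by time $n$. Then

$$
n\ge2^ie^{2^i/a}\ge ae^{2^i/a},
$$

so the batch of stage $i+1$ has size $2^{i+1}\le2a\log(1+n/a)$. Batch sizes are distinct powers of two, so all such batches together have size at most $4a\log(1+n/a)$. On every sample path, the number of exploratory rounds up to time $n$ is therefore at most

$$
2m_0+4a\log(1+n/a)+\sum_{k\ge0}2^{k+1}m_0\,\mathbf 1\{\text{stage }i_0+k\text{ is not good}\}. \tag{7}
$$

**Step 3: The high-probability bound.** In stage $i$, wrong agents play at most

$$
W_i=2^{i+1}e^{G_i/\beta}\mathbf 1\{j_i\ne j^\star\}
$$

rounds. Consider the event that all stages $i\ge i_0$ are good, and that each stage $i_0-k$ with $1\le k\le i_0$ has either a correct leader or a margin of at most $(1+k/3)\beta$. By (5) and (6), this event fails with probability at most

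$$
\frac{5\delta}{12}\sum_{k\ge0}e^{-3k}+\frac\delta4\sum_{k\ge1}e^{-k}\le\delta.
$$

On this event,

$$
\sum_iW_i\le2e\,m_0\sum_{k\ge1}(e^{1/3}/2)^k\le13m_0.
$$

Together with (7), this gives $N(n)\le15m_0+4a\log(1+n/a)$ for all $n$.

**Step 4: The bound in expectation.** Integrating (5) gives

$$
\mathbb E\big[e^{2G_i/\beta}\mathbf 1\{j_i\ne j^\star\}\big]\le e^2+\int_1^\infty2e^{2w}e^{-3(w-1)}\,dw=3e^2.
$$

By Cauchy–Schwarz, $\mathbb EW_i\le C2^i\sqrt{\mathbb P(j_i\ne j^\star)}$. The stages before $i_0$ thus contribute at most $Cm_0$. By (6), the later stages contribute at most $Cm_0\sum_k2^ke^{-3k/2}\le Cm_0$. Again by (6), the last sum in (7) has expectation at most $Cm_0$. Hence $\mathbb EN(n)\le Cm_0+4a\log(1+n/a)$.

**Step 5: Simplification.** If $n\ge a$, then $a\le a\log(1+n/a)/\log2$, and both claims follow from $m_0\le2(a+b)$. If $n<a$, concavity gives $N(n)\le n\le a\log(1+n/a)/\log2$. ∎

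*Proof of Theorem 1.* Since $N(n)\le n$, we may replace $b$ by $\min\{n,b\}$ in both conclusions of Lemma 4. Substitute these into (3). The two regret bounds follow from $a=8C_0\sigma^2\Gamma_\delta/(\kappa\|\theta\|^2)$ and $b\le C\log(Md/\delta)/\kappa$.

For the last claim, apply $\log(1+x)\le\sqrt x$ to the first term of $\mathcal E(n)$. For the second term, use $\min\{n,x\}\le\sqrt{nx}$ and $\log(Md/\delta)\le L+\sqrt d\le\Gamma_\delta$. ∎

### B.2 Proof of Oracle Regret

The next lemma and its argument are due to Wang (2026, Theorem 1), up to rescaling and doubling. We include a proof for completeness.

**Lemma 6 (Phased Elimination).** *There is an agent that does not know the horizon and satisfies $\mathbb ER^\star(n)\le C(\sigma+B)d\sqrt n$ for all $n$.*

*Proof.* Rescale so that $\sigma+B=1$. By restarting with horizons $1,2,4,\dots$, it suffices to treat a known $n$. If $n\le d^2$, the regret is at most $2n\le2d\sqrt n$. Otherwise let $J=\lceil\log_2(\sqrt n/d)\rceil$ and $\mathcal A_1=\phi_{j^\star}(\mathcal X)$.

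In phase $k=1,\dots,J$, let $\rho$ be the design (F3) for $\mathcal A_k$. Play each support point $v$ exactly $\lceil n_k\rho(v)\rceil$ times, where $n_k=C_14^kd(d+J-k)$, and fit least squares to this phase. Let $\mathcal A_{k+1}$ consist of the points of $\mathcal A_k$ whose estimated reward is within $2^{1-k}$ of the largest. After phase $J$, play any point of $\mathcal A_{J+1}$. Stop when $n$ rounds have been played.

The estimation error on $\mathcal A_k$ is at most $\sqrt{d/n_k}\,\|\Pi\varepsilon\|$, where $\Pi$ projects onto the column space of the phase's feature matrix. For a large absolute constant $C_1$, (F1) shows that this exceeds $2^{-k}$ with conditional probability at most $4^{k-J}$. In that case we say that the phase fails.

If no phase before $k$ fails, then by induction $\mathcal A_k$ contains an optimal point and all its points have gap at most $8\cdot2^{-k}$. The sets are nested, so this gap bound persists even if phase $k$ fails. Summing over the phases and over the first failure gives

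$$
\mathbb ER^\star(n)\le\sum_{k=1}^J8\cdot2^{-k}\big(n_k+d^2+n4^{k-J}\big)+4n2^{-J}\le C\big(d^22^J+n2^{-J}\big)\le Cd\sqrt n.\qquad∎
$$

*Proof of Corollary 2.* For unit bounds on the features, the parameter and the noise scale, Theorem 3 of Abbasi-Yadkori et al. (2011) gives

$$
R^\star(n)\le C\sqrt{nd\log(2n)\big(d\log(2n)+\log(1/\delta)\big)}
$$

for all $n$, with probability at least $1-\delta$. Rescaling by $\sigma+B$ and applying Theorem 1 proves (a). Part (b) follows from Theorem 1, Lemma 6 and $\Gamma_1\le C\Gamma$. ∎

## C Proof of Lower Bound

By rescaling we take $\sigma=1$. Throughout, $M$ is large in terms of $\alpha$ only. Set

$$
s=\lfloor M^{1-\alpha}\rfloor,\qquad A=4M^{\alpha/2}.
$$

Condition (1) gives $d^{3/2}\le M^{1-\alpha}/8$. Together with $\Gamma\le2\sqrt d\log M$, it implies

$$
s/d\ge M^{(1-\alpha)/3},\qquad \Gamma\le\Gamma/\kappa\le2M^{1-\alpha}\log M. \tag{8}
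$$

### C.1 Construction of the Model Class

Let $K=s$ for part (a) of Theorem 3, and $K=M^2$ for part (b). Take vectors $u_j(z)\in\{\pm e_1,\dots,\pm e_d\}$ for $j\in[M]$ and $z\in[K]$, to be fixed below. The domain consists of two kinds of actions:

- A *probe* $z\in[K]$ has features $\phi_j(z)=\sqrt{2d\kappa}\,u_j(z)$ for every $j$.
- A *target* $(j,v)$ of model $j$, with $v\in\{\pm1\}^d$, has features $\phi_j=v/\sqrt d$ and $\phi_k=0$ for $k\ne j$.

All features have norm at most one. Let $\omega$ be uniform on $\{\pm1\}^d$. For $h\in\mathbb R^K$, define

$$
\Lambda_j(h)=\frac{\mathbb E_\omega\exp\big(\sum_zh_z\langle u_j(z),\omega\rangle\big)}{\prod_z\cosh h_z}=\mathbb E_\omega\prod_z\big(1+\langle u_j(z),\omega\rangle\tanh h_z\big).
$$

The two expressions agree because $\langle u_j(z),\omega\rangle=\pm1$. These functions will be likelihood ratios, and their argument will typically lie in

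$$
\mathcal S=\Big\{h\in[-M,M]^K:\ |\mathrm{supp}(h)|\le s,\ \ \sum_z\tanh^2h_z\le\alpha\Gamma/4\Big\}.
$$

**Lemma 7 (Choice of Features).** *The vectors $u_j(z)$ can be chosen so that $C_{\rm pair}\ge\kappa$ if $K=s$, so that $C_{\min}\ge\kappa$ if $K=M^2$, and so that in either case*

$$
\frac1M\sum_{j=1}^M\min\{\Lambda_j(h),A\}\ge\frac34\qquad\text{for all }h\in\mathcal S. \tag{9}
$$

*Proof.* Draw all $u_j(z)$ independently and uniformly. We show that each property fails with probability tending to zero as $M\to\infty$, uniformly over (1).

**Step 1: Eigenvalues.** For fixed $z$, any concatenation of the vectors $u_j(z)$ over distinct models has second moment $I/d$. Let $\pi$ be uniform on the probes. It suffices that the relevant empirical second moments are at least $I/(2d)$.

For $K=s$, by (F2), this fails for some pair of models with probability at most $2dM^2e^{-s/(16d)}$. For $K=M^2$, the full concatenation has squared norm $M$, and the failure probability is at most $Mde^{-M/(8d)}$. Both tend to zero by (8).

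**Step 2: Moments.** Fix $h\in\mathcal S$ and let $q=\sum_z\tanh^2h_z$. The vectors $u_j(z)$ are independent and centered, so $\mathbb E\Lambda_j(h)=1$. With an independent copy $\omega'$ of $\omega$,

$$
\mathbb E\Lambda_j(h)^2=\mathbb E_{\omega,\omega'}\prod_z\Big(1+\frac{\langle\omega,\omega'\rangle}d\tanh^2h_z\Big)\le\mathbb Ee^{q\langle\omega,\omega'\rangle/d}=\cosh(q/d)^d\le e^{\min\{q,\ q^2/(2d)\}}.
$$

If $d\le\log M$, then $\Gamma\le2\log M$, so $q\le\frac\alpha2\log M$. Otherwise $\Gamma\le2\sqrt{d\log M}$, so $q^2/(2d)\le\frac{\alpha^2}8\log M$. In both cases $\mathbb E\Lambda_j(h)^2\le A/4$. The elementary inequality

$$
\min\{x,A\}\ge x-x^2/(4A) \tag{10}
$$

then gives $\mathbb E\min\{\Lambda_j(h),A\}\ge15/16$. These truncated variables are independent over $j$ and lie in $[0,A]$. By the scalar case of (F2), their average is below $7/8$ with probability at most $e^{-M/(480A)}$.

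**Step 3: Uniformity.** Each partial derivative of $\log\Lambda_j$ has absolute value at most $2$. Hence $\min\{\Lambda_j,A\}$ is $2A$-Lipschitz for the $\ell_1$ norm.

Round each coordinate of $h\in\mathcal S$ toward zero, to a multiple of $1/(16As)$. The result remains in $\mathcal S$, and the left side of (9) changes by at most $1/8$. The number of rounded vectors is at most

$$
\big(K(32MAs+1)\big)^s\le e^{Cs\log M}.
$$

Since $s\log M=o(M/A)$, Step 2 and a union bound prove (9). ∎

### C.2 From Likelihood Ratios to Regret

Fix these features, an algorithm, a horizon $n$, and $0<\epsilon\le B$. Let $P_{j,\omega}$ be the law of the history when $j^\star=j$ and $\theta=\epsilon\omega/\sqrt d$. Put $\tau=\epsilon\sqrt{2\kappa}\le\epsilon/2$.

Under $P_{j,\omega}$, probe $z$ has mean $\tau\langle u_j(z),\omega\rangle$, target $(j,v)$ has mean $\epsilon\langle v,\omega\rangle/d$, and all other targets have mean zero. The optimal reward is $\epsilon$. Every action that is not a target of model $j$ has gap at least $\epsilon/2$.

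We compare with environments in which all targets have mean zero. For $\xi\in\mathbb R^K$, let $Q^\xi$ be the law of the history in such an environment when probe $z$ has mean $\tau\xi_z$. Let $Q_{j,\omega}$ be $Q^\xi$ with $\xi_z=\langle u_j(z),\omega\rangle$, and let $Q_j=\mathbb E_\omega Q_{j,\omega}$.

**Lemma 8.** *Suppose that $n\epsilon^2\le\Gamma/\kappa$, and that some probability law $Q$ dominating all $Q_j$ satisfies*

$$
\frac1M\sum_j\mathbb E_Q\min\Big\{\frac{dQ_j}{dQ},A\Big\}\ge0.6. \tag{11}
$$

*Then the expected regret under $P_{j,\omega}$, averaged over $(j,\omega)$, is at least $n\epsilon/10$.*

*Proof.* Let $T_j$ count the plays of targets of model $j$, and let $\nu=\min\{n/2,\,1/(25\epsilon^2)\}$. In any history, at most $n/\nu\le2+25\Gamma/\kappa$ models have $T_j>\nu$. By (11) and (8),

$$
\frac1M\sum_jQ_j(T_j\le\nu)\ge\frac1M\sum_j\mathbb E_Q\Big[\min\Big\{\frac{dQ_j}{dQ},A\Big\}\mathbf 1\{T_j\le\nu\}\Big]\ge0.6-\frac{A(2+25\Gamma/\kappa)}M\ge0.5.
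$$

Let $P'_{j,\omega}$ be obtained from $P_{j,\omega}$ by setting the means of the targets of model $j$ to zero after these targets have been played $\lfloor\nu\rfloor$ times in total. The two environments agree until the count exceeds $\nu$, so they give the same probability to $\{T_j\le\nu\}$. By (F4),

$$
\mathrm{KL}(Q_{j,\omega}\,\|\,P'_{j,\omega})\le\nu\epsilon^2/2\le1/50,
$$

so the total variation distance is at most $0.1$. The average of $P_{j,\omega}(T_j\le\nu)$ is therefore at least $0.4$. On this event the regret is at least $(n/2)(\epsilon/2)$. ∎

### C.3 Proof of Theorem 3

Let $T_0$ count the plays of probes, and define $h_z=\tau\sum_{t\le n:\,x_t=z}y_t$. For $\xi\in\{\pm1\}^K$,

$$
\frac{dQ^\xi}{dQ^0}=\exp\big(\langle\xi,h\rangle-\tau^2T_0/2\big). \tag{12}
$$

**Step 1: The term $\Gamma/\kappa$.** Assume that $\min\{n,K\}\le s$. This covers all $n$ in part (a), and $n\le M^{1-\alpha}$ in part (b). Choose

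$$
\epsilon=\min\big\{B,\sqrt{\alpha\Gamma/(80\kappa n)}\big\},\qquad\text{so that}\quad n\tau^2\le\alpha\Gamma/40.
$$

Let $Q=\mathbb E_\xi Q^\xi$, with $\xi$ uniform on $\{\pm1\}^K$. By (12), $dQ_j/dQ=\Lambda_j(h)$. We claim that $Q(h\in\mathcal S)\ge0.8$.

First, the support of $h$ has size at most $\min\{n,K\}\le s$.

Second, (12) shows that given the history, the signs $\xi_z$ are independent with means $\tanh h_z$. Let $\mathcal I$ be the mutual information between $\xi$ and the history. Applying Pinsker's inequality to the posterior of each sign, and then (F4), gives

$$
\frac12\,\mathbb E_Q\sum_z\tanh^2h_z\le\mathcal I=\mathbb E_\xi\mathrm{KL}(Q^\xi\|Q)\le\mathbb E_\xi\mathrm{KL}(Q^\xi\|Q^0)\le\frac{n\tau^2}2.
$$

By Markov's inequality, $\sum_z\tanh^2h_z>\alpha\Gamma/4$ has probability at most $0.1$.

Third, the contribution of the reward means to $h$ has Euclidean norm at most $n\tau^2$. The contribution of the noise is a martingale with second moment at most $n\tau^2$. Thus $\mathbb E_Q\|h\|\le n\tau^2+\sqrt{n\tau^2}=o(M)$ by (8), and $Q(\|h\|_\infty>M)\le0.1$. This proves the claim.

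The claim and (9) give (11). Lemma 8 then yields an instance with

$$
\mathbb ER(n)\ge\tfrac1{10}\min\big\{Bn,\sqrt{\alpha n\Gamma/(80\kappa)}\big\}.
$$

**Step 2: The term $\log M/\kappa$, for every $n$.** Choose $\epsilon=\min\{B,\sqrt{\alpha\log M/(80\kappa n)}\}$ and $Q=Q^0$. The square of (12) equals $e^{\tau^2T_0}\,dQ^{2\xi}/dQ^0$, so its $Q^0$-expectation is at most $e^{n\tau^2}\le M^{\alpha/40}\le A/4$. By Jensen's inequality, the same bound holds for $(dQ_j/dQ^0)^2$. Now (10) gives (11), and Lemma 8 yields an instance with

$$
\mathbb ER(n)\ge\tfrac1{10}\min\big\{Bn,\sqrt{\alpha n\log M/(80\kappa)}\big\}.
$$

**Step 3: The term $d^2$, for every $n$.** We use Assouad's method. Fix $j^\star=1$ and $\epsilon=\min\{B,d/(2\sqrt n)\}$. Let $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped. By (F4),

$$
\frac1d\sum_{i=1}^d\mathrm{KL}(P_{1,\omega}\|P_{1,\omega^{(i)}})=\frac{2\epsilon^2}{d^2}\,\mathbb E_{1,\omega}\sum_{t\le n}\|\phi_1(x_t)\|^2\le\frac12.
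$$

By the inequalities of Pinsker and Jensen, the total variation distance between these pairs is at most $1/2$ on average.

Set $\hat\omega_t=v$ if $x_t$ is a target $(1,v)$, and $\hat\omega_t=(1,\dots,1)$ otherwise. Averaged over $\omega$ and $i$, the probability that $\hat\omega_{t,i}\ne\omega_i$ is at least $(1-1/2)/2=1/4$. The gap of $x_t$ is at least $\epsilon/(2d)$ times the Hamming distance between $\hat\omega_t$ and $\omega$. Hence some $\omega$ gives

$$
\mathbb ER(n)\ge n\epsilon/8=\tfrac18\min\{Bn,\ d\sqrt n/2\}.
$$

All three steps use the same model class. The larger of the bounds from Steps 1 and 3 proves part (a) and the first claim of part (b). Steps 2 and 3 prove the second claim of part (b). ∎

## D Concentration Inequalities and Standard Facts

**(F1) Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). Let $\varepsilon$ have independent centered $\sigma$-sub-Gaussian coordinates, and let $H$ be a fixed matrix. For $u>0$, with probability at least $1-2e^{-u}$,

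$$
|\varepsilon^\top H\varepsilon-\mathbb E\,\varepsilon^\top H\varepsilon|\le C\sigma^2\big(\|H\|_F\sqrt u+\|H\|_{\rm op}\,u\big).
$$

**(F2) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $X_t$ be independent $p\times p$ matrices with $0\preceq X_t\preceq\rho I$ and $\sum_t\mathbb EX_t\succeq\mu I$. For $\eta\in(0,1)$,

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_tX_t\Big)\le(1-\eta)\mu\Big)\le p\,e^{-\eta^2\mu/(2\rho)}.
$$

**(F3) Kiefer–Wolfowitz theorem** (Lattimore and Szepesvári, 2020, Theorem 21.1, applied within the span). Every nonempty compact $\mathcal A\subset\mathbb R^d$ carries a distribution $\rho$ on at most $d^2$ points, which span the same subspace as $\mathcal A$, such that $v^\top(\mathbb E_{w\sim\rho}ww^\top)^\dagger v\le d$ for all $v\in\mathcal A$.

**(F4) Chain rule and Pinsker's inequality** (Lattimore and Szepesvári, 2020, Chapters 14–15). Suppose that one algorithm interacts with two environments with $\mathcal N(0,1)$ noise. Let $\mu_t$ and $\mu_t'$ be their mean rewards in round $t$, given the past and the current action. The laws $P$ and $P'$ of the history satisfy

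$$
\mathrm{KL}(P\|P')=\tfrac12\,\mathbb E_P\sum_{t\le n}(\mu_t-\mu_t')^2.
$$

For any two probability laws, $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
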